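\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\begin{document}
\title{A Short Proof of the Maximum Entropy Formula for Triple Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
How often do three items occur together, if we only know how often they occur
singly and in pairs? Pagh and St\"ockel gave an explicit formula that
approximates the maximum entropy answer when the triple is rare. It takes
estimates of the other seven cells of the maximum entropy distribution, and
turns relative error $\varepsilon$ in these into relative error
$\mathcal{O}(\varepsilon)$ in the triple frequency.

We give a short, self-contained proof, for $\varepsilon\le 1/2$ and with the
seven cells positive, as in their work. On exact inputs the formula is a
classical identity of Bartlett and Good, so the triple need not be rare. We
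obtain the identity from a single application of Gibbs' inequality, with no
differentiation, no description of the set of feasible distributions, and no
separate argument for empty cells.
\end{abstract}

\section{Introduction}

Suppose that three products have been bought together in every pairing, but
that no recorded purchase contains all three. What probability should a
recommender system assign to the triple? One answer is to take the distribution
of largest entropy that agrees with the singleton and pair frequencies, and to
read off the probability from it.

Pagh and St\"ockel~\cite{PS} showed that for rare triples this probability is
approximated by a ratio of seven numbers, even if these are only known up to a
small relative error. Their proof goes through five lemmas. This note proves
the theorem from one lemma, whose proof is a single comparison of entropies.

\subsection{A motivating example}

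Consider $8631$ transactions, of which $8001$ contain none of three given items.
Each item occurs without the other two $199$ times, each pair occurs without
the third item $11$ times, and the triple never occurs. The formula
of~\cite{PS} predicts $8001\cdot 11^3/199^3\approx 1.35$ occurrences of the
triple.

A table with the same singleton and pair counts and with triple count $t$ has
entries $8001-t$, $199+t$ and $11-t$ in place of those above. By
Lemma~\ref{lem:balance} below, the one of maximum entropy satisfies
\[
 (8001-t)(11-t)^3=t\,(199+t)^3 ,
\]
and the only root in $[0,11]$ is $t=1$. On this table the formula returns
$8000\cdot10^3/200^3=1$. Thus the formula is exact at the maximum, and all of
its error comes from its inputs. This suggests arguing at the maximum from the
start.

\subsection{Our results}

{\bf Problem definition.} Let $X,Y,W$ be boolean random variables. We call the
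eight values of $(X,Y,W)$ \emph{cells} and write them as bit strings, so that
$110$ is the event $XY\overline{W}$. We are given the six \emph{frequencies}
\[
 \Pr(X),\quad \Pr(Y),\quad \Pr(W),\quad \Pr(XY),\quad \Pr(XW),\quad \Pr(YW),
\]
and $P$ denotes a distribution of maximum entropy among those with these
frequencies. From estimates $p_\omega$ of the seven cells $\omega\ne111$ we wish
to estimate $P(111)$ by
\[
 \tilde p=\frac{p_{110}\,p_{101}\,p_{011}\,p_{000}}{p_{100}\,p_{010}\,p_{001}} .
\]

\noindent{\bf Our contribution.} We give a simpler proof of the main theorem
of~\cite{PS}, in the following form.

\begin{theorem}\label{thm:main}
Let $0\le\varepsilon<1$. Suppose that $P(\omega)>0$ and
$p_\omega/P(\omega)\in[1-\varepsilon,1+\varepsilon]$ for each cell
$\omega\neq111$. Then
\begin{equation}\label{eq:main}
 \frac{(1-\varepsilon)^4}{(1+\varepsilon)^3}\,P(111)\;\le\;\tilde p\;\le\;
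 \frac{(1+\varepsilon)^4}{(1-\varepsilon)^3}\,P(111).
\end{equation}
In particular, if $\varepsilon\le1/2$ then
$(1-7\varepsilon)P(111)\le\tilde p\le(1+79\varepsilon)P(111)$.
\end{theorem}

This contains Theorem~1 of~\cite{PS}, which concludes that
$\tilde p=(1\pm\mathcal{O}(\varepsilon))P(111)$ and is proved there for
$\varepsilon\le1/2$. Positivity of the seven cells is implicit in that
statement, since its hypothesis divides by them. It also assumes that the
triple is rare,
\begin{equation}\label{eq:rare}
 P(111)\le\varepsilon\mu,\qquad\text{where }\mu=\min_{\omega\ne111}P(\omega),
\end{equation}
which we do not need.

The lemmas of~\cite{PS} measure the input error against a slightly different
table, namely the one with the given frequencies and no occurrence of the
triple. Corollary~\ref{cor:rare} covers this version too, and it is the only
place where we use~\eqref{eq:rare}.

\medskip\noindent{\bf Overview.} Section~\ref{sec:prel} fixes notation and
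proves Gibbs' inequality. Section~\ref{sec:ent} contains the lemma, and
Section~\ref{sec:noise} deduces the theorem and the corollary. No outside
result is used.

\subsection{Related work}

Inference by maximum entropy is due to Jaynes~\cite{Jaynes}. The identity in
Lemma~\ref{lem:balance} is not new. It is Bartlett's criterion~\cite{Bartlett}
for the absence of three-way interaction in a $2\times2\times2$ table, and
Good~\cite{Good} showed that maximizing entropy leads to it;
see~\cite{Teuscher} for the history. Hern\'andez, Zanette and
Samengo~\cite[Appendix~B]{HZS} use the same criterion to find the maximum
entropy distribution of three binary variables. The identity is also known for
tables with empty cells. The maximizer lies in the closure of a log-linear
family~\cite{CS}, and such closures are described by equations of this
type~\cite{GMS,RKA}.

In itemset mining, Meo~\cite{Meo} located the maximizer by a search along the
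line of feasible distributions. Pagh and St\"ockel~\cite{PS} describe this line
by inclusion--exclusion, differentiate the entropy along it, and distinguish
three positions of the optimum relative to the endpoints. This gives them the
identity as a polynomial equation in the triple frequency. They then use rarity
to bound the two sides of the equation, and finally account for noise.

\medskip\noindent{\bf Comparisons.} Most of our saving over~\cite{PS} comes from
using the identity at the maximizer itself, which makes the polynomial bounds
unnecessary.

The shortest route we know from earlier work is therefore to start from Good's
identity. Its usual proofs set a derivative to zero, either with Lagrange
multipliers or along the feasible line, and so apply to a maximizer with eight
positive cells. The theorem gives no lower bound on $P(111)$. Such a proof thus
needs a second argument, which either excludes $P(111)=0$ through the infinite
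slope of the entropy at the boundary, or appeals to the closure theory above.

Our proof replaces these two arguments by one inequality and differentiates
nothing. This is a smaller saving than the one over~\cite{PS}, and the tools are
borrowed. Shifting mass between even and odd cells goes back to Bartlett and
appears in~\cite{Meo,PS}. Gibbs' inequality is the textbook way to verify that
a proposed distribution has maximum entropy~\cite[Chapter~12]{CT}. We use it
instead to improve any distribution that violates the identity. Mass is taken
from the side of the identity that is larger, and that side cannot contain an
empty cell.

\section{Frequency estimates of triples}

\subsection{Preliminaries}\label{sec:prel}

A cell is \emph{even} or \emph{odd} according to its number of ones. The two
\emph{parity classes} are
\[
 \{110,101,011,000\}\qquad\text{and}\qquad\{111,100,010,001\}.
\]
The entropy of a distribution $Q$ on the cells is
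$H(Q)=-\sum_\omega Q(\omega)\ln Q(\omega)$, with $0\ln0=0$. For any
distribution $P$ and any distribution $Q$ with positive cells, \emph{Gibbs'
inequality} states that
\begin{equation}\label{eq:gibbs}
 H(P)\le-\sum_\omega P(\omega)\ln Q(\omega).
\end{equation}
Indeed, $\ln x\le x-1$ gives $\sum P\ln(Q/P)\le\sum(Q-P)\le0$, where both sums
run over the cells with $P(\omega)>0$.

\subsection{Maximum entropy of a triple}\label{sec:ent}

{\bf High-level description.} Multiply the probabilities within each parity
class. If one product is larger than the other, then moving a little mass from
its class to the other class keeps the frequencies and raises the entropy.

\begin{lemma}[Bartlett's identity]\label{lem:balance}
The maximum entropy distribution $P$ satisfies
\[
 P(110)\,P(101)\,P(011)\,P(000)=P(111)\,P(100)\,P(010)\,P(001).
\]
\end{lemma}

\begin{proof}
Suppose not, and name the parity classes $A$ and $B$ so that
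$\prod_A P>\prod_B P$. Then $P$ is positive on $A$. Put
\[
 Q=P-s\ \text{ on }A,\qquad Q=P+s\ \text{ on }B,
\]
with $s>0$ so small that $Q$ is still positive on $A$ and still
$\prod_A Q>\prod_B Q$. All cells of $Q$ are positive.

An event that fixes at most two variables contains equally many cells of $A$
and $B$, because flipping a free variable changes the parity. Hence $Q$ has
total mass $1$ and the same frequencies as $P$. But by~\eqref{eq:gibbs},
\[
 H(P)\;\le\;-\sum_\omega P(\omega)\ln Q(\omega)
 \;=\;H(Q)-s\ln\frac{\prod_A Q}{\prod_B Q}\;<\;H(Q),
\]
contradicting the maximality of $H(P)$.\qed
\end{proof}

\subsection{Noisy inputs}\label{sec:noise}

\begin{proof}[of Theorem~\ref{thm:main}]
Write $p_\omega=r_\omega P(\omega)$. By Lemma~\ref{lem:balance},
\begin{equation}\label{eq:exact}
 \tilde p=\frac{r_{110}\,r_{101}\,r_{011}\,r_{000}}{r_{100}\,r_{010}\,r_{001}}
 \;P(111).
\end{equation}
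Each $r_\omega$ lies in $[1-\varepsilon,1+\varepsilon]$, which
gives~\eqref{eq:main}.

It remains to check the constants. The lower factor in~\eqref{eq:main} is at
least $(1-\varepsilon)^7\ge1-7\varepsilon$. The upper factor is convex, being a
product of positive increasing convex functions. It equals $1$ at
$\varepsilon=0$ and $81/2$ at $\varepsilon=1/2$, so it is at most
$1+79\varepsilon$ in between.\qed
\end{proof}

This completes the proof of the theorem. Both bounds in~\eqref{eq:main} are
attained, by taking $r_\omega=1\pm\varepsilon$ on the even cells and
$r_\omega=1\mp\varepsilon$ on the other three.

In an application the inputs approximate the cells of a data set, and not those
of $P$. If the triple is rare in both, this only changes the constants.

\begin{corollary}\label{cor:rare}
Let $0\le\varepsilon\le1/2$, and suppose that $\mu>0$ and that \eqref{eq:rare}
holds. Let $R$ be a distribution with the same frequencies as $P$ and with
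$R(111)\le\varepsilon\mu$. If
$(1-\varepsilon)R(\omega)\le p_\omega\le(1+\varepsilon)R(\omega)$ for each
$\omega\ne111$, then
\[
 \frac{(1-\varepsilon)^8}{(1+\varepsilon)^6}\,P(111)\;\le\;\tilde p\;\le\;
 \frac{(1+\varepsilon)^8}{(1-\varepsilon)^6}\,P(111),
\]
so again $\tilde p=(1\pm\mathcal{O}(\varepsilon))P(111)$.
\end{corollary}

\begin{proof}
The frequencies determine the joint distribution of any two of the variables.
So two cells that differ in one bit have the same total mass under $R$ as under
$P$, and $R-P$ takes opposite values on them. It follows that for every
$\omega\ne111$,
\[
 |R(\omega)-P(\omega)|=|R(111)-P(111)|\le\varepsilon\mu\le\varepsilon P(\omega).
\]
Hence $r_\omega=p_\omega/P(\omega)$ lies in
$[(1-\varepsilon)^2,(1+\varepsilon)^2]$, and~\eqref{eq:exact} gives the
claim.\qed
\end{proof}

The case $R(111)=0$ is the table used in the lemmas of~\cite{PS}.

\end{document}
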